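\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Sharp crystallization criteria for alternating particle chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study periodic chains in which two species alternate and interact through
three pair potentials. We show that equal spacing is optimal at every density
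whenever certain explicit finite sums of dilated potentials are convex. For
piecewise affine potentials this condition is also necessary. It strictly
extends the sufficient condition of B\'etermin, Kn\"upfer and Nolte. For the
potentials $r^{-p}$ with $p\ge1$ and for the logarithm, we determine exactly
the coupling constants for which the chain crystallizes. For $0<p<1$ we do so
outside two triangles in the plane of couplings. We also obtain the optimal
range of charges in the non-neutral chain, an explicit high density result for
ionic chains with a Coulomb tail, and a counterexample to the conjectured
universal optimality of the alternating chain.
\end{abstract}

\section{Introduction}

The crystallization problem asks which interactions force a large system of
particles to have a periodic ground state \cite{BL}. On the line, Jensen's
inequality settles the question for convex pair potentials. The difficulty
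begins when convex and concave interactions compete. This happens in the
simplest models with two species, such as chains of alternating charges or
dipoles, where the sign of the interaction changes from one neighbour to the
next.

\medskip

B\'etermin, Kn\"upfer and Nolte \cite{BKN} studied such chains with three
potentials $f_{11},f_{22},f_{12}$. Their main theorem gives the optimality of
equal spacing at every density if one auxiliary function $F$ is convex. For
the power laws
\[
 (f_{11},f_{22},f_{12})=(-a\,r^{-p},\,-b\,r^{-p},\,r^{-p})
\]
with $a,b\ge0$, this requires $p>1$ and $a+b\le 2^{p+1}/\zeta(p)$. A separate
argument in \cite{BKN} treats $a=b=1$ for $p\ge p_0\approx0.655$.

\medskip

Here we replace the convexity of $F$ by a weaker condition, which needs no
summability and is necessary and sufficient for piecewise affine potentials.
It comes from cutting the displacements of the particles into level sets. We
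then solve the power-law problem for all $p\ge1$ and all real $a,b$: equal
spacing is optimal if and only if
\[
 a+b\le 2^{p+1}-2\qquad\text{and}\qquad \max\{a,b\}\le 2^{p+1}.
\]
The corners of this region need a further inequality, which holds for all
completely monotone potentials. A third argument, based on partial fractions,
gives the exact answer for the logarithm, and for $0<p<1$ when $ab\ge0$. For
$0<p<1$ and $ab<0$, two triangles of couplings remain open.

\medskip

For a single species, the convexity method goes back to Ventevogel \cite{V}.
Ventevogel and Nijboer \cite{VN} treated some nonconvex repulsive potentials,
and Gardner and Radin \cite{GR} the Lennard-Jones chain. Cohn and Kumar
\cite{CK} used linear programming bounds to cover all completely monotone
functions of the squared distance. The transition from equal spacing to a
chain with two alternating gaps is analysed in \cite{BST}.

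\medskip

For alternating signs, the other established tool is reflection positivity,
used by Giuliani, Lebowitz and Lieb \cite{GLL} for blocks of Ising spins with
power-law interactions. For the potentials above, reflection about a particle
has the required sign when
$\bigl(\begin{smallmatrix}a&-1\\-1&b\end{smallmatrix}\bigr)$ is positive
semidefinite. We therefore regard the case $a,b>0$, $ab\ge1$, which includes
chains of point charges, as within reach of that method. This sign condition
fails at all the corner points treated below, and our proofs do not use
reflections. Sharp bounds for logarithmic and Green energies of charges on a
circle are also known in geometric function theory, see \cite{D}, and we claim
no novelty for the neutral logarithmic chain.

\medskip

Much less is known about two species in higher dimensions. We mention the
optimal distribution of charges on a given lattice \cite{BK}, and the recent
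preprint \cite{Sq} on planar Coulomb systems with hard cores.

\section{Setting and statement of main results}

We use the configurations of \cite{BKN}. To include potentials that are not
summable, we subtract the energy of the equidistant chain term by term.

\begin{definition}[Configurations and excess energy]
Let $N\in2\N$, $\rho>0$ and $\ell:=\rho^{-1}$.
\begin{enumerate}
\item The set $\cA_N^\rho$ consists of the strictly increasing sequences
$X=(x_n)_{n\in\Z}$ with $x_0=0$ and $x_{n+N}=x_n+N\ell$. We write
$d_n:=x_{n+1}-x_n$ and $e^\rho:=(n\ell)_{n\in\Z}$. The species of $x_n$ is
$\eps_n:=1$ for odd $n$ and $\eps_n:=2$ for even $n$.
\item A function $f:(0,\infty)\to\R$ is admissible if it is a difference of
two convex functions and the measure $f''$ satisfies
$|f''|([1,\infty))<\infty$. For a triple $\FF=(f_{11},f_{22},f_{12})$ of
admissible functions we put $f_{21}:=f_{12}$ and
\begin{equation}\label{def-Delta}
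 \Delta_\FF(X):=\sum_{k=1}^\infty\frac2N\sum_{n=1}^N
 \Big(f_{\eps_n\eps_{n+k}}(x_{n+k}-x_n)-f_{\eps_n\eps_{n+k}}(k\ell)\Big).
\end{equation}
\item The triple $\FF$ crystallizes at any scale if $\Delta_\FF\ge0$ on
$\cA_N^\rho$ for all $N$ and $\rho$. It does so strictly if, in addition,
$\Delta_\FF(X)=0$ only for $X=e^\rho$.
\end{enumerate}
\end{definition}

The series over $k$ converges absolutely, as shown at the start of
Section~\ref{sec-proofs}. Whenever the energy per particle
\[
 E_\FF(X):=\sum_{k=1}^\infty\frac2N\sum_{n=1}^N
 f_{\eps_n\eps_{n+k}}(x_{n+k}-x_n)
\]
of \cite{BKN} converges, we have $\Delta_\FF(X)=E_\FF(X)-E_\FF(e^\rho)$.

\medskip

Our criterion is expressed through the interfaces of an Ising chain.

\begin{definition}[Walls]
A wall is a sequence $\sigma\in\{0,1\}^\Z$ with $\sigma_{-n}=0$ and
$\sigma_n=1$ for all large $n$. Its inversions are the elements of the finite
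set
\[
 I(\sigma):=\{(i,j): i<j,\ \sigma_i=1,\ \sigma_j=0\}.
\]
The wall is nontrivial if $I(\sigma)\neq\emptyset$. We write $\nu_k(\sigma)$
for the number of inversions of length $j-i=k$, and we set
\[
 H_\sigma(r):=\sum_{(i,j)\in I(\sigma)}\frac{2}{j-i}\,
 f_{\eps_i\eps_j}\big((j-i)r\big),\qquad r>0.
\]
\end{definition}

A wall is nontrivial exactly when $\nu_1\ge1$. Up to shifts, walls are the
usual binary codes of Young diagrams, and the lengths of the inversions are
the hook lengths.

\begin{theorem}[Wall criterion]\label{thm-wall}
Let $\FF$ be a triple of admissible functions.
\begin{enumerate}[(i)]
\item If $H_\sigma$ is convex for every wall, then $\FF$ crystallizes at any
scale. It does so strictly if $H_\sigma$ is strictly convex for every
nontrivial wall.
\item If $G:(0,\infty)\to\R$ is such that $H_\sigma-\nu_1(\sigma)G$ is convex
for every wall, then
\[
 \Delta_\FF(X)\ge\frac1N\sum_{n=1}^NG(d_n)-G(\ell)
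 \qquad\text{for all $N$, $\rho$ and $X\in\cA_N^\rho$.}
\]
\item Suppose that the measures $f_{\alpha\beta}''$ are purely atomic, as they
are for piecewise affine potentials. Then $\FF$ crystallizes at any scale if
and only if $H_\sigma$ is convex for every wall.
\end{enumerate}
\end{theorem}

In \cite[Thm.~2.2]{BKN} it is assumed that
$f_{\alpha\beta}=\Phi^+_{\alpha\beta}-\Phi^-_{\alpha\beta}$, where the
$\Phi^\pm_{\alpha\beta}$ are convex and $O(r^{-1-\eta})$ at infinity for some
$\eta>0$, and that
\begin{equation}\label{def-F}
 F(r):=2\Phi_{12}^+(r)-\sum_{k=1}^\infty\Big(2\Phi_{12}^-((2k-1)r)
 +\Phi_{11}^-(2kr)+\Phi_{22}^-(2kr)\Big)
\end{equation}
is convex. (The factor $2$ in front of $\Phi_{12}^-$ is absent from the
statement there, but it appears in the proof.) That result is a special case
of Theorem~\ref{thm-wall}.

\begin{corollary}[Comparison with the earlier condition]\label{cor-compare}
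For any such decomposition, $H_\sigma-\nu_1(\sigma)F$ is convex for every
wall. Hence the convexity of $F$ implies that of all $H_\sigma$. The converse
fails. For $\FF=(-ar^{-p},-br^{-p},r^{-p})$ with $p>1$ and $a,b\ge0$:
\begin{enumerate}[(i)]
\item no decomposition gives a convex $F$ if $a+b>2^{p+1}/\zeta(p)$;
\item $H_\sigma$ is strictly convex for every nontrivial wall if
$a+b\le2^{p+1}-2$.
\end{enumerate}
\end{corollary}

Note that $2^{p+1}/\zeta(p)<2^{p+1}-2$ by Euler's product formula.

\medskip

We turn to power laws with arbitrary couplings. Let $\phi_p(r):=r^{-p}$ for
$p>0$ and $\phi_0(r):=-\log r$, and put
\[
 \FF_p^{a,b}:=(-a\phi_p,\,-b\phi_p,\,\phi_p),\qquad
 s_p:=\max\{2,\ 2^{p+1}-2\}.
\]
If $f_{12}$ is a negative multiple of $\phi_p$, crystallization already fails
for $N=2$, by concavity. So the normalization of $f_{12}$ only leaves out the
case where the two species do not interact.

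\begin{theorem}[Phase diagram for power laws]\label{thm-power}
Let $p\ge0$ and $a,b\in\R$.
\begin{enumerate}[(i)]
\item If $\FF_p^{a,b}$ crystallizes at any scale, then
\begin{equation}\label{polygon}
 a+b\le s_p\qquad\text{and}\qquad\max\{a,b\}\le2^{p+1}.
\end{equation}
\item For $p\ge1$ and for $p=0$, condition \eqref{polygon} is also sufficient.
For $0<p<1$ it is sufficient together with
\begin{equation}\label{extra}
 \max\{a,b\}+(2^p-1)\min\{a,b\}\le2,
\end{equation}
which follows from \eqref{polygon} when $ab\ge0$.
\item Under the sufficient conditions in (ii), crystallization is strict if
and only if $\max\{a,b\}<2^{p+1}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Optimal range of charges]\label{cor-charge}
Let $p\ge0$ and $m>0$. The triple $(-\phi_p,-m^2\phi_p,m\phi_p)$ crystallizes
at any scale if and only if $m+m^{-1}\le s_p$, and it then does so strictly.
\end{corollary}

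The range found in \cite[Cor.~2.3]{BKN} is $m+m^{-1}<2^{p+1}/\zeta(p)$. For
$p=2$, for instance, the bound $4.86\ldots$ becomes the optimal value $6$. The
case $m=1$ removes the restriction $p\ge p_0$ from \cite[Thm.~2.4]{BKN}, as
predicted in \cite[Rem.~2.6]{BKN}.

\medskip

The sufficiency in Theorem~\ref{thm-power} comes from the two points
$(a,b)=(-2,2^{p+1})$ and $(a,b)=(0,2)$. Both are instances of results that do
not need homogeneity.

\begin{theorem}[Two asymmetric families]\label{thm-families}
\leavevmode
\begin{enumerate}[(i)]
\item If $f$ is admissible and $f''$ is completely monotone, then
$\big(2f,\,-2f(\cdot/2),\,f\big)$ crystallizes at any scale.
\item Let $s>0$ and $g_s(r):=\frac12\log(1+s^2/r^2)$. Then $(0,-2g_s,g_s)$
crystallizes strictly at any scale.
\end{enumerate}
\end{theorem}

\begin{remark}[What remains open]
For $0<p<1$, the couplings that satisfy \eqref{polygon} but not \eqref{extra}
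lie in the triangle with vertices $(0,2)$, $(-2,2^{p+1})$,
$(2-2^{p+1},2^{p+1})$ or in its mirror image. We do not know whether they
crystallize. Nor do we have a characterization for general smooth potentials,
where the wall criterion is not necessary. Indeed, let $p>0$ and
$(a,b)=(-2,2^{p+1})$, and let $\sigma_n=1$ exactly for $n=0$ and for $n>K$.
Then $H_\sigma$ is a multiple of $\phi_p$, and the factor tends to
$-2^{-p}\zeta(p+1)<0$ as $K\to\infty$.
\end{remark}

The function $G$ in Theorem~\ref{thm-wall}(ii) need not be convex, so the
theorem also gives results in a restricted range of densities. Consider the
ionic chain
\begin{equation}\label{ionic}
 f_{11}(r)=f_{22}(r)=r^{-p}+r^{-q},\qquad f_{12}(r)=r^{-p}-r^{-q}.
\end{equation}
For $p>q>1$, \cite[Thm.~2.8]{BKN} states that $e^\rho$ is optimal above some
density, without an explicit bound. The Coulomb tail $q=1$ is left open there.

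\begin{corollary}[Ionic chains at high density]\label{cor-ionic}
Let $\FF$ be given by \eqref{ionic} with $p>q>0$, and suppose that
\[
 \rho^{p-q}\ge\frac qp\,\big(1-2^{-q-1}\big)\zeta(q+1).
\]
Then $\Delta_\FF(X)>0$ for all $N\in2\N$ and all
$X\in\cA_N^\rho\setminus\{e^\rho\}$. For $q=1$ the condition reads
$\rho^{p-1}\ge\pi^2/(8p)$.
\end{corollary}

Finally, \cite[Conj.~2.7]{BKN} predicts that $(-f,-f,f)$ crystallizes at any
scale whenever $f$ is a completely monotone function of $r^2$. This is not the
case.

\begin{proposition}[Failure of universal optimality]\label{prp-gauss}
Let $f(r)=e^{-r^2}$, $\FF=(-f,-f,f)$ and $\rho\ge1$. Then $e^\rho$ does not
minimize $E_\FF$ in $\cA_4^\rho$.
\end{proposition}

\section{Proofs}\label{sec-proofs}

We begin with a formula used throughout. Write $t_+:=\max\{t,0\}$. For
$r,s,\xi>0$ let $T(r,s;\xi):=(\xi-r)_+$ if $\xi\le s$, and
$T(r,s;\xi):=(r-\xi)_+$ if $\xi>s$. If $f$ is a difference of convex functions
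with right derivative $f'_+$, Taylor's formula reads
\[
 f(r)-f(s)-f'_+(s)(r-s)=\int T(r,s;\xi)\,f''(d\xi).
\]
The mean of $x_{n+k}-x_n$ over $1\le n\le N$ is $k\ell$. For even $k$, this
also holds for even $n$ and for odd $n$ separately. The linear terms therefore
cancel in \eqref{def-Delta}, and
\begin{equation}\label{taylor}
 \Delta_\FF(X)=\frac2N\sum_{k\ge1}\sum_{n=1}^N
 \int T(x_{n+k}-x_n,k\ell;\xi)\,f''_{\eps_n\eps_{n+k}}(d\xi)
 =\sum_{\alpha\le\beta}\int\Psi_{\alpha\beta}\,df''_{\alpha\beta},
\end{equation}
where the functions $\Psi_{\alpha\beta}\ge0$ depend only on $X$. Let
$C_X:=\max_{i,j}|x_j-x_i-(j-i)\ell|$. The integrand with indices $k,n$ is at
most $C_X$, and it vanishes unless $|\xi-k\ell|\le C_X$ and
$\xi\ge\min_jd_j$. Thus each $\Psi_{\alpha\beta}$ is bounded and vanishes near
$0$, and everything in \eqref{taylor} converges absolutely. In particular,
$\Delta_\FF$ depends only on the second derivatives of the potentials, and it
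is nonnegative if all three are convex.

\subsection{Proof of Theorem \ref{thm-wall}}

For $i<j$, let $J_{ij}$ be the second derivative of
$\lambda\mapsto\frac2{j-i}f_{\eps_i\eps_j}((j-i)\lambda)$. This measure is
twice the image of $f''_{\eps_i\eps_j}$ under $\xi\mapsto\xi/(j-i)$. We have
\[
 J_{i+2,j+2}=J_{ij},\qquad H_\sigma''=\sum_{(i,j)\in I(\sigma)}J_{ij}.
\]
Choose a positive $\sigma$-finite measure $\omega$ on $(0,\infty)$ such that
$J_{ij}=\gamma_{ij}\,\omega$ for all $i<j$, with densities satisfying
$\gamma_{i+2,j+2}=\gamma_{ij}$. Given $X\in\cA_N^\rho$, put
\[
 u_n^\lambda:=x_n-n\lambda\quad\text{for }\lambda\le\ell,\qquad
 u_n^\lambda:=n\lambda-x_n\quad\text{for }\lambda>\ell.
\]
Then $u^\lambda_{n+N}=u_n^\lambda+N|\ell-\lambda|$. Substituting
$\xi=k\lambda$ in \eqref{taylor} and using Fubini's theorem, we get
\begin{equation}\label{slices}
 \Delta_\FF(X)=\frac1N\int L_\lambda(u^\lambda)\,\omega(d\lambda),\qquad
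 L_\lambda(u):=\sum_{k\ge1}\sum_{n=1}^N
 \gamma_{n,n+k}(\lambda)\,(u_n-u_{n+k})_+ .
\end{equation}

We now use a periodic version of the discrete coarea formula, which is
familiar from combinatorial optimization \cite{L}. Let $u_{n+N}=u_n+c$ with
$c>0$. For every $t\in\R$, the indicator $\sigma(u,t)$ of $\{n:u_n>t\}$ is a
wall, and a pair $i<j$ is one of its inversions exactly when $u_j\le t<u_i$.
Cutting $\R$ into intervals of length $c$ gives
\[
 (u_n-u_{n+k})_+=\sum_{m\in\Z}
 \big|\{t\in[0,c): u_{n+k+mN}\le t<u_{n+mN}\}\big|.
\]
Only finitely many $k$ contribute. Since $N$ is even, summation yields
\begin{equation}\label{coarea}
 L_\lambda(u)=\int_0^c\sum_{(i,j)\in I(\sigma(u,t))}\gamma_{ij}(\lambda)\,dt .
\end{equation}

\emph{Part (i).} There are countably many walls. If all $H_\sigma$ are convex,
then for $\omega$-almost every $\lambda$ we have
$\sum_{I(\sigma)}\gamma_{ij}(\lambda)\ge0$ for all $\sigma$ at once. For such
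$\lambda\ne\ell$, \eqref{coarea} gives $L_\lambda(u^\lambda)\ge0$. If $\ell$
is an atom of $\omega$, the series $L_\ell(u^\ell)$ converges absolutely. We
then apply \eqref{coarea} to $u_n^\ell+\delta n$ and let $\delta\downarrow0$.
Dominated convergence gives $L_\ell(u^\ell)\ge0$. Hence $\Delta_\FF(X)\ge0$.

For strictness, let $X\ne e^\rho$. Then $d_n<\lambda_0<\ell$ for some $n$ and
$\lambda_0$, so $u_{n+1}^{\lambda_0}<u_n^{\lambda_0}$. Choose $t_0$ between
these two numbers and different from all $u_j^{\lambda_0}$. After shifting $n$
by a multiple of $N$, we may assume $0<t_0<N(\ell-\lambda_0)$. There are open
intervals $A\ni\lambda_0$ and $B\ni t_0$ such that, for
$(\lambda,t)\in A\times B$, we have $0<t<N(\ell-\lambda)$ and
$\sigma(u^\lambda,t)$ is one fixed nontrivial wall $\sigma$. All other
contributions to \eqref{slices} and \eqref{coarea} are nonnegative, so
$\Delta_\FF(X)\ge|B|\,H_\sigma''(A)/N$. This is positive if $H_\sigma$ is
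strictly convex.

\medskip

\emph{Part (ii).} A wall with a single inversion shows that $2f_{12}-G$ is
convex, so $G$ is a difference of convex functions. Replace every $J_{n,n+1}$
by $J_{n,n+1}-G''$. This turns $H_\sigma''$ into $H_\sigma''-\nu_1(\sigma)G''$.
By Taylor's formula, it subtracts $\frac1N\sum_nG(d_n)-G(\ell)$ from the
expression for $\Delta_\FF(X)$ in \eqref{slices}. The argument of (i) now
gives the claim.

\medskip

\emph{Part (iii).} Suppose that some $H_\sigma$ is not convex. As $H_\sigma''$
is purely atomic, there is $\lambda_0$ with $H_\sigma''(\{\lambda_0\})<0$.
After an even shift, $\sigma_n=0$ for $n\le0$ and $\sigma_n=1$ for $n\ge N$,
with $N$ even. Define
\[
 v_{n+mN}:=\sigma_n+m\quad(0\le n<N,\ m\in\Z),\qquad
 x_n:=n\lambda_0+\delta v_n,
\]
where $0<4\delta<\lambda_0$. This is a configuration with
$\ell=\lambda_0+\delta/N$ and $C_X\le2\delta$. For $i<j$, the number
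$(v_i-v_j)_+$ equals $1$ if $(i,j)$ is an inversion of $\sigma$ shifted by a
multiple of $N$, and $0$ otherwise.

For fixed $k$ and $w$, each of the three potentials satisfies, as
$\delta\downarrow0$,
\[
 f(k\lambda_0+\delta w)=f(k\lambda_0)+\delta wf'_+(k\lambda_0)
 +\delta(-w)_+f''(\{k\lambda_0\})+o(\delta).
\]
We use this with $w=v_{n+k}-v_n$ and with $w=k/N$. The linear terms cancel as
before, so the $k$-th term of \eqref{def-Delta} is
\[
 \frac\delta N\sum_{n=1}^N(v_n-v_{n+k})_+\,J_{n,n+k}(\{\lambda_0\})+o(\delta).
\]
The intervals $[k\ell-2\delta,k\ell+2\delta]$ are disjoint. By \eqref{taylor},
the terms with $k>K$ therefore contribute at most
$4\delta\sum_{\alpha\le\beta}|f''_{\alpha\beta}|([K\lambda_0,\infty))$ in
absolute value. Letting first $\delta\downarrow0$ and then $K\to\infty$, we
obtain
\[
 \lim_{\delta\downarrow0}\frac{\Delta_\FF(X)}\delta
 =\frac1NH_\sigma''(\{\lambda_0\})<0 .
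\]
So $\FF$ does not crystallize at any scale in the sense of our definition. The
other implication is (i). \qed

\subsection{Proof of Corollary \ref{cor-compare}}

For even $k$, let $\nu_k^\alpha$ count the inversions of length $k$ whose ends
have species $\alpha$. If $(i,i+mk)$ is an inversion, then so is
$(i+hk,i+(h+1)k)$ for some $0\le h<m$. A given inversion of length $k$ can
arise in this way from $m$ values of $i$. If $k$ is odd and $m$ is even, half
of these values have each parity. Hence
\begin{equation}\label{count}
 \nu_{mk}\le m\nu_k,\qquad\text{and}\qquad
 \nu_{mk}^\alpha\le\frac m2\,\nu_k\quad\text{for $k$ odd, $m$ even}.
\end{equation}
Now
\[
 H_\sigma(r)=\sum_{m\text{ odd}}\frac{2\nu_m}mf_{12}(mr)
 +\sum_{m\text{ even}}\sum_{\alpha=1}^2
 \frac{2\nu_m^\alpha}mf_{\alpha\alpha}(mr).
\]
By \eqref{def-F} and \eqref{count} with $k=1$, every convex function
$\Phi^\pm_{\alpha\beta}(m\,\cdot)$ has a nonnegative coefficient in
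$H_\sigma-\nu_1F$. This proves the first assertion.

For (i), observe that
\begin{align*}
 &2f_{12}(r)+\sum_{k\ge1}(f_{11}+f_{22})(2kr)\\
 &\qquad=F(r)+2\sum_{k\ge2}\Phi_{12}^-((2k-1)r)
 +\sum_{k\ge1}(\Phi_{11}^++\Phi_{22}^+)(2kr).
\end{align*}
If $F$ is convex, so is the left side, which equals
$(2-(a+b)2^{-p}\zeta(p))r^{-p}$.

For (ii), write each even length as $2^jk$ with $k$ odd. Then
$H_\sigma=2h_\sigma\phi_p$, where by \eqref{count}
\[
 h_\sigma=\sum_{k\text{ odd}}\frac1{k^{p+1}}
 \Big(\nu_k-\sum_{j\ge1}\frac{a\nu^1_{2^jk}+b\nu^2_{2^jk}}{2^{j(p+1)}}\Big)
 \ge\Big(1-\frac{a+b}{2^{p+1}-2}\Big)\sum_{k\text{ odd}}\frac{\nu_k}{k^{p+1}} .
\]
For a nontrivial wall, $\nu_1\ge1$ while $\nu_{2^j}=0$ for large $j$. So the
inequality is strict if $a+b>0$, and $h_\sigma>0$ whenever
$a+b\le2^{p+1}-2$. \qed

\subsection{Proof of Theorem \ref{thm-families}}

\emph{Part (i).} By Bernstein's theorem and admissibility,
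$f''(r)=\int_{(0,\infty)}t^2e^{-tr}\mu(dt)$ for a positive measure $\mu$.
Applying Tonelli's theorem to each of the three integrals on the right of
\eqref{taylor}, we reduce the claim to $f(r)=e^{-tr}$. In this case
\[
 E_\FF(e^\rho)=2\sum_{k\text{ odd}}f(k\ell)+2\sum_{k\ge1}f(2k\ell)
 -2\sum_{k\ge1}f(k\ell)=0 .
\]
Moreover $E_\FF(X)=\frac2N\sum_{n=1}^Nc_n$, where
$c_n:=\sum_{j<n}f_{\eps_j\eps_n}(x_n-x_j)$. It is enough to find an
$N$-periodic sequence $V_n$ with
\begin{equation}\label{telescope}
 c_n\ge V_n-V_{n-1}.
\end{equation}

For $x$ different from all particle positions, let
\[
 S(x):=\sum_{x_j<x}e^{-t(x-x_j)},\quad
 Q(x):=\sum_{\substack{x_j<x\\ j\text{ odd}}}e^{-t(x-x_j)},\quad
 R(x):=\sum_{\substack{x_j<x\\ j\text{ even}}}e^{-t(x-x_j)/2}.
\]
Evaluating these positive functions at a point of $(x_n,x_{n+1})$, set
\[
 V_n:=\frac{(R^2-S-Q)^2}{4QS}\quad(n\text{ even}),\qquad
 V_n:=\frac{(R^2+S+Q)^2}{4QS}-1\quad(n\text{ odd}).
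\]
The choice of the point does not matter, because $S$, $Q$ and $R^2$ are all
multiples of $e^{-tx}$ on this interval. The sequence $V_n$ is $N$-periodic.
To prove \eqref{telescope} we use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{CS}
 \frac{(y+z)^2}{Y+Z}\le\frac{y^2}Y+\frac{z^2}Z\qquad(y,z\in\R,\ Y,Z>0).
\end{equation}
From now on $S,Q,R$ denote the limits from the left at $x_n$.

Let $n$ be odd. Then $c_n=(S-Q)+2Q=S+Q$, and the limits from the right are
$S+1,Q+1,R$. By \eqref{CS},
\[
 V_n+1=\frac{\big((R^2-S-Q)+2(S+Q+1)\big)^2}{4QS+4(S+Q+1)}
 \le V_{n-1}+S+Q+1 .
\]

Let $n$ be even. Then $c_n=Q-2R$, and the limits from the right are
$S+1,Q,R+1$. Since $(R^2+Q+S)^2=(R^2+Q-S)^2+4S(R^2+Q)$, we have
\[
 V_{n-1}=\frac{(R^2+Q-S)^2}{4QS}+\frac{R^2}Q .
\]
By \eqref{CS} again,
\[
 V_n=\frac{\big((R^2+Q-S)+2(R-Q)\big)^2}{4QS+4Q}
 \le V_{n-1}-\frac{R^2}Q+\frac{(R-Q)^2}Q=V_{n-1}+Q-2R .
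\]
This proves \eqref{telescope} in both cases.

\medskip

\emph{Part (ii).} Rescaling $X$ and $s$ together, we may assume $N\ell=\pi$.
Put $M:=N/2$, $y_j:=x_{2j}$ and $z_j:=x_{2j+1}$, and extend $g_s$ as an even
function. Then
\[
 E_\FF(X)=\frac1M\sum_{j=1}^MU_j,\qquad
 U_j:=\sum_{l\in\Z}g_s(y_j-z_l)-\sum_{l\in\Z\setminus\{j\}}g_s(y_j-y_l).
\]
Consider the $\pi$-periodic meromorphic function
\[
 W(z):=\pm\prod_{l=1}^M\frac{\sin(z-z_l)}{\sin(z-y_l)} .
\]
Its zeros and poles are simple and interlace, so its residues $w_j$ at the
points $y_j$ have a common sign. We choose the sign of $W$ so that $w_j>0$. As
$W$ is bounded for $|\operatorname{Im}z|\ge1$, Liouville's theorem gives
$W(z)=c+\sum_{l=1}^Mw_l\cot(z-y_l)$, and $c$ is real. The product formula for
the sine gives
\[
 \sum_{k\in\Z}g_s(x+k\pi)=\log\frac{|\sin(x+\ii s)|}{|\sin x|},\qquad
 \sum_{k\ne0}g_s(k\pi)=\log\frac{\sinh s}s .
\]
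Consequently
\[
 U_j=\log\frac{s\,|W(y_j+\ii s)|}{w_j}.
\]
For $X=e^\rho$, the function $W$ is a multiple of $\cot Mz$, so
$E_\FF(e^\rho)=\log(sM\coth Ms)$.

Introduce the Poisson kernel
\[
 K(x):=-\operatorname{Im}\cot(x+\ii s)
 =\frac{\sinh2s}{2(\sinh^2s+\sin^2x)}=\sum_{k\in\Z}e^{-2s|k|}e^{2\ii kx},
\]
and define $t_j>0$ by $1/t_j:=\sum_{l=1}^MK(y_j-y_l)w_l$. From
$|W|\ge|\operatorname{Im}W|$ we get
\begin{equation}\label{Uj}
 U_j\ge\log\frac s{t_jw_j}.
\end{equation}

Next we show that, for all $v_1,\dots,v_M>0$,
\begin{equation}\label{LP}
 \sum_{j,l=1}^MK(y_j-y_l)v_jv_l\ge\coth(Ms)\Big(\sum_{j=1}^Mv_j\Big)^2 .
\end{equation}
This is a weighted form of the linear programming bound of \cite{CK}, and the
auxiliary function is explicit. Let
\[
 P(x):=K(x)\,\frac{\sinh^2s}{\sinh^2Ms}\,\frac{\sin^2Mx}{\sin^2x}\ge0,
 \qquad P(0)=\frac{M^2\sinh2s}{2\sinh^2Ms}.
\]
The Fourier series of the Poisson and Fej\'er kernels give
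\begin{align*}
 2\sinh^2(Ms)\,(K-P)(x)
 &=K(x)(\cosh2Ms-\cos2Mx)-\sinh(2s)\frac{\sin^2Mx}{\sin^2x}\\
 &=\sum_{|k|<M}\Big(\sinh\big(2s(M-|k|)\big)-(M-|k|)\sinh2s\Big)e^{2\ii kx}.
\end{align*}
So $K-P$ has nonnegative Fourier coefficients, and its mean is
$\coth(Ms)-P(0)/M$. Its contribution to the left side of \eqref{LP} is at
least this mean times $(\sum v_j)^2$. The contribution of $P$ is at least
$P(0)\sum v_j^2\ge\frac{P(0)}M(\sum v_j)^2$. This proves \eqref{LP}. Equality
requires $P(y_j-y_l)=0$ for $j\ne l$, which means that the $y_j$ are equally
spaced.

Take $v_j:=\sqrt{t_jw_j}$. Since $K$ is even and positive, \eqref{LP} and two
applications of the inequality between arithmetic and geometric means yield
\[
 M=\sum_{j,l}K(y_j-y_l)\frac{t_jw_l+t_lw_j}2
 \ge\sum_{j,l}K(y_j-y_l)v_jv_l
 \ge M^2\coth(Ms)\prod_{j=1}^M(t_jw_j)^{1/M}.
\]
Together with \eqref{Uj}, this gives
$E_\FF(X)\ge\log(sM\coth Ms)=E_\FF(e^\rho)$.

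In the case of equality the $y_j$ are equally spaced, so only odd $k$
contribute to \eqref{def-Delta}. Since
\begin{equation}\label{gs}
 g_s''(r)=\frac{s^2(3r^2+s^2)}{r^2(r^2+s^2)^2}>0,
\end{equation}
these terms are nonnegative, and the term $k=1$ vanishes only for $X=e^\rho$.
\qed

\subsection{Proof of Theorem \ref{thm-power}}

Write $\Delta$ for the excess energy of $\FF_p^{a,b}$. Shifting the indices by
one exchanges the species, so the problem is symmetric in $a$ and $b$.

\medskip

\emph{Necessity.} Let $\ell=1$ and $x_n:=n+\delta\sin(\theta n)$, where
$\theta:=2\pi/N$ and $\delta>0$ is small.

For $N=4$ the even particles stay in place, and the odd ones move alternately
by $\pm\delta$. Put $D_k:=\phi_p(k+\delta)+\phi_p(k-\delta)-2\phi_p(k)>0$. For
odd $k$, the $k$-th term of \eqref{def-Delta} is $D_k$ and the $2k$-th term is
$-a2^{-p-1}D_k$. The terms with index divisible by $4$ vanish. Hence
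\begin{equation}\label{dimer}
 \Delta(X)=\big(1-a2^{-p-1}\big)\sum_{k\text{ odd}}D_k .
\end{equation}
So crystallization requires $a\le2^{p+1}$, and strict crystallization requires
$a<2^{p+1}$. The same holds for $b$.

For $N\ge6$, the mean of
\[
 \big(\sin\theta(n+k)-\sin\theta n\big)^2
 =(1-\cos k\theta)\big(1+\cos(2n+k)\theta\big)
\]
over the indices $n$ of either parity is $1-\cos k\theta$. With
$C(\theta):=\sum_{k\ge1}k^{-p-2}(1-\cos k\theta)$, Taylor expansion gives
\[
 \Delta(X)=\delta^2\phi_p''(1)\Big(C(\theta)
 -\Big(1+\frac{a+b}2\Big)2^{-p-2}C(2\theta)\Big)+O(\delta^3).
\]
As $\theta\downarrow0$, the function $C(\theta)$ is asymptotic to a positive
multiple of $\theta^2$ if $p>1$, of $\theta^2\log(1/\theta)$ if $p=1$, and of
$\theta^{p+1}$ if $p<1$. Thus $C(2\theta)/C(\theta)\to2^{1+\min\{p,1\}}$.
Letting $N\to\infty$, we see that crystallization requires
$1+\frac{a+b}2\le2^{\max\{p,1\}}$, that is, $a+b\le s_p$. This proves (i).

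\medskip

\emph{The neutral chain.} We check that Theorem~\ref{thm-wall} gives strict
crystallization for $a=b=1$ and every $p\ge0$. Up to an additive constant,
$H_\sigma=2h_\sigma\phi_p$, where
\[
 h_\sigma=\sum_k\frac{(-1)^{k+1}\nu_k}{k^{p+1}}
 =\frac1{\Gamma(p+1)}\int_0^\infty t^pZ(e^{-t})\,dt,\qquad
 Z(z):=\sum_k(-1)^{k+1}\nu_kz^k .
\]
For a nontrivial wall the polynomial $Z$ is not zero, so it suffices to show
$Z\ge0$ on $(0,1)$.

Let $D:=\nu_1$. The jump $\sigma_{n+1}-\sigma_n$ is nonzero at $2D+1$ integers
$n_0<\dots<n_{2D}$, and it equals $(-1)^i$ at $n_i$. Since
$\sum_n(\sigma_{n+k}-\sigma_n)=k$, we have
\[
 k+2\nu_k=\sum_n(\sigma_{n+k}-\sigma_n)^2
 =\sum_{i,j}(-1)^{j-i}\big(k-|n_j-n_i|\big)_+ .
\]
Using $\sum_{k\ge1}(k-d)_+w^k=w^{d+1}/(1-w)^2$ with $w=-z$, we find
\[
 Z(z)=\frac z{(1+z)^2}\Big(D+\sum_{i<j}\ \prod_{i<l\le j}\tau_l\Big),\qquad
 \tau_l:=-(-z)^{n_l-n_{l-1}}\in[-1,1].
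\]
The bracket is affine in each $\tau_l$, so its minimum on $[-1,1]^{2D}$ is
attained at a vertex. There it equals
$\frac12\big((\sum_{i=0}^{2D}\tau_1\cdots\tau_i)^2-1\big)$. This is
nonnegative, because a sum of an odd number of signs has modulus at least $1$.

\medskip

\emph{Sufficiency.} Let $\mathcal C$ be the set of $(a,b)$ for which
$\FF_p^{a,b}$ crystallizes at any scale. It is convex, since $\Delta(X)$ is
affine in $(a,b)$. Decreasing $a$ or $b$ does not decrease $\Delta(X)$, by
\eqref{taylor}. Theorem~\ref{thm-families}(i) with $f=\phi_p$ gives
$(-2,2^{p+1})\in\mathcal C$.

For $0<p<2$, \eqref{gs} and scaling show that
$\int_0^\infty g_s''(r)s^{-p-1}ds$ is a finite positive multiple of
$\phi_p''(r)$. By \eqref{taylor} and Theorem~\ref{thm-families}(ii),
crystallization then holds strictly at $(0,2)$. For $p=0$, we use that
$g_s''(r)\le3r^{-2}$ and $g_s''\to\phi_0''$ as $s\to\infty$. Dominated
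convergence in \eqref{taylor} gives $(0,2)\in\mathcal C$.

Hence $\mathcal C$ contains the broken line $\mathcal L$ with successive
vertices
\[
\begin{array}{ll}
 (-2,2^{p+1}),\ (2^{p+1},-2)&\text{if }p\ge1,\\[2pt]
 (-2,2^{p+1}),\ (0,2),\ (2,0),\ (2^{p+1},-2)&\text{if }0<p<1,\\[2pt]
 (0,2),\ (2,0)&\text{if }p=0.
\end{array}
\]
The conditions in (ii) describe exactly the points that lie coordinatewise
below some point of $\mathcal L$. This proves (ii).

\medskip

\emph{Strictness.} Strict crystallization at $(a,b)$ persists when $a$ or $b$
is decreased. It also holds on every open segment from $(a,b)$ to a point of
$\mathcal C$. We know it at $(2^p-1,2^p-1)$ for $p>1$ by
Corollary~\ref{cor-compare}(ii), at $(1,1)$ for $p\in\{0,1\}$, and at $(0,2)$
and $(2,0)$ for $0<p<1$. It therefore holds at all points of $\mathcal L$
other than the two ends. A point that satisfies the conditions in (ii) and
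$\max\{a,b\}<2^{p+1}$ lies below one of these points. Together with
\eqref{dimer}, this proves (iii). \qed

\subsection{Proof of Corollaries \ref{cor-charge} and \ref{cor-ionic}}

The triple in Corollary~\ref{cor-charge} is $m\FF_p^{a,b}$ with $a=1/m$ and
$b=m$. Here $ab>0$, and $a+b\le s_p$ implies $\max\{a,b\}<s_p\le2^{p+1}$. The
claim follows from Theorem~\ref{thm-power}.

\medskip

For the potentials \eqref{ionic},
\[
 H_\sigma(r)=2r^{-p}\sum_k\frac{\nu_k}{k^{p+1}}
 -2r^{-q}\sum_k\frac{(-1)^{k+1}\nu_k}{k^{q+1}} .
\]
The first sum is at least $\nu_1$. If $(i,i+k)$ is an inversion and $k\ge2$,
then so is one of $(i,i+k-1)$ and $(i+k-1,i+k)$. Hence
$\nu_k\le\nu_{k-1}+\nu_1$. Pairing each odd $k\ge3$ with $k-1$, we see that
the second sum is at most $\Lambda\nu_1$, where
\[
 \Lambda:=\sum_{k\text{ odd}}k^{-q-1}=(1-2^{-q-1})\zeta(q+1).
\]
So Theorem~\ref{thm-wall}(ii) applies with $G(r):=2r^{-p}-2\Lambda r^{-q}$.

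Define $r_0$ by $r_0^{p-q}=p/(q\Lambda)$. The function $G$ is strictly convex
and decreasing on $(0,r_0]$, and increasing on $[r_0,\infty)$. Our assumption
says that $\ell\le r_0$. The tangent at $\ell$ has nonpositive slope, and
therefore $G(r)>G(\ell)+G'(\ell)(r-\ell)$ for all $r\ne\ell$. Averaging over
$r=d_1,\dots,d_N$ proves Corollary~\ref{cor-ionic}. \qed

\subsection{Proof of Proposition \ref{prp-gauss}}

We have
\[
 E_\FF(X)=1-\frac1N\sum_{n=1}^N\sum_{j\in\Z}(-1)^{j-n}e^{-(x_j-x_n)^2}.
\]
In particular $E_\FF(e^\rho)=1-\vartheta(\ell)$, where by Poisson summation
\[
 \vartheta(\ell):=\sum_{k\in\Z}(-1)^ke^{-k^2\ell^2}
 =\frac{\sqrt\pi}\ell\sum_{j\in2\Z+1}e^{-\pi^2j^2/(4\ell^2)} .
\]
Take $N=4$ and let $x_1,x_2,x_3$ tend to $2\ell$. Two of their three signs
cancel, so $E_\FF(X)\to1-\frac12\vartheta(2\ell)$. For $\ell\le1$, a termwise
comparison gives
\[
 \vartheta(2\ell)\ge\tfrac12e^{3\pi^2/(16\ell^2)}\vartheta(\ell)
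 >2\vartheta(\ell).
\]
Hence $E_\FF(X)<E_\FF(e^\rho)$ once $x_1,x_2,x_3$ are close enough to $2\ell$.
\qed

\end{document}
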